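\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Proj}{\operatorname{Proj}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

\title{Polynomial-Time Completion of Tall Categorical Matrices from Logarithmically Many Random Entries per Row}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A categorical matrix whose rows fall into $k$ latent groups has rank at most $k$ after one-hot encoding. Completion guarantees based on rank alone need about $k$ observed entries per row, whereas exhaustive search needs about $\log k$. We close this gap in polynomial time for tall matrices. The $n$ rows are independent, and each is observed in $t$ uniformly random columns out of $m$. There are $l$ labels, and the unknown error rates may depend on the group and the column. If $n\ge(kt)^Cm\log(ml)$, we estimate the label probabilities with the minimax mean squared error $O(\log k/t)$. Columns may be drawn with replacement, or without replacement when $m\ge(kt)^C$. No separation, conditioning, minimum group frequency or knowledge of $k$ is needed. Given an upper bound on $k$, and with a larger factor in place of $(kt)^C$, we also come within $\epsilon$ of an oracle that knows the whole model and sees $t-1$ entries. That factor is polynomial for fixed $\epsilon$ and $l$. It is also polynomial in $1/\epsilon$ when all label probabilities exceed a known constant. For strains of relative diversity $\Delta$, inverse-polynomial frequencies and constant noise margin, $O(\Delta^{-1}\log k)$ random sites per read and polynomially many reads give exact quasispecies reconstruction in the same sampling model.
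\end{abstract}

\section{Introduction}

Matrix completion asks for the missing entries of a structured matrix, and the structure is usually low rank. Suppose that an $n\times m$ matrix with bounded entries and $n\ge m$ has rank $k$, and that $t$ noisy entries per row are observed at random. Nuclear norm methods achieve mean squared error of order $k/t$, up to logarithmic factors \cite{KLT}. No guarantee in terms of rank alone can do better, since each row has $k$ free coefficients.

Categorical data often have more structure than low rank. In quasispecies analysis each row is a noisy, partial copy of one of $k$ viral genomes. The matrix is then $R^*=UV$, where $U$ has one-hot rows and $V$ lists the genomes. Once $V$ is known, a row is described by $\log_2k$ bits. Accordingly, least squares over all such factorizations has error of order
\begin{equation}\label{eq:rate}
\frac{\log k}{t}+\frac{km}{nt},
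\end{equation}
and this is minimax optimal \cite{GLMZ,KLTZ}. That estimator requires a combinatorial search.

Efficient methods follow two main approaches. The first links the labels to a real low-rank matrix \cite{DPBW,KLMS}, and its error bounds are governed by the rank. The second fits the discrete factorization by alternating minimization \cite{CSV,HZV}. Our starting point is the recent work of Zhang and Lin \cite{ZL}, who develop the second approach and single out rare groups, an unknown number of groups and scale as its main difficulties. Their analysis concerns convergence to a blockwise minimum. It leaves open whether an efficient method can turn the discrete structure into the exponential saving promised by \eqref{eq:rate}.

Results on mixture models answer this only under further conditions. Kleinberg and Sandler \cite{KS} compete with an oracle that knows the mixture, using a number of entries per row that is polynomial in $k$ and in a conditioning parameter. Three entries suffice for well-conditioned, linearly independent groups \cite{AHK}, and two suffice to find the row space \cite{CLV}. Identifying arbitrary groups requires $2k-1$ entries per row \cite{RSS}. Polynomial-time population recovery assumes known noise and a constant observed fraction \cite{DST,PSW}. In the related problem of mixed regression, Kong et al.\ \cite{KSKO} cluster separated components from logarithmically many examples per task in quasi-polynomial time. For square matrices there is evidence that the analogous logarithmic rate is computationally out of reach \cite{LG}.

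The closest technique is that of Liu and Li \cite{LL}. They represent moment tensors of high order by iterated projections and apply them to differences of samples. This clusters Gaussian mixtures with separation $(\log k)^{1/2+c}$ in polynomial time. Diakonikolas and Kane \cite{DK} extend the method and obtain density estimation when all means lie in a ball of radius $O(\sqrt{\log k})$. We use both the iterated projections and the differences. The obstacle for arbitrary groups is that distances occur at many scales, so that a distant group, even one too rare to be learned, can dominate the high moments.

We remove this obstacle by clipping the projected tensors separately on two conditionally independent halves of each row. The clipped vectors are bounded, and their cross-moment matrix still has exactly low rank. Each group can then be followed up to its own depth, regardless of what the other groups do.

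\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{CTS: Clipped tensor smoothing}\\
\textbf{Inner step:} Learn low-dimensional projections of tensors of order up to $O(\log k)$ from clipped cross-moments.\\
\textbf{Outer step:} Use the projections to measure the similarity of two rows, which need not share an observed column. Complete each row by a weighted average of the others.}}
\medskip

Our results concern the model of Section~\ref{sec:model}, with independent rows and uniformly random observed columns. Each requires $n\ge Nm\log(ml)$, where $l$ is the number of labels and $N$ is a factor that does not depend on $m$. When no column may be drawn twice in a row, each also requires $m\ge N$.
\begin{itemize}
\item With $N=(kt)^{O(1)}$, we attain the optimal error $O(\log k/t)$ in polynomial time, for arbitrary groups, frequencies and error rates, and without knowing $k$ (Theorem~\ref{thm:main} and Proposition~\ref{prop:adapt}). To our knowledge, no algorithm polynomial in $k$ was known to do this.
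\item Given a bound $K\ge k$, we come within $\epsilon$ of an oracle that knows the model and sees one entry fewer (Theorem~\ref{thm:oracle}). Here $N$ is polynomial in $K$ and $t$ for fixed $\epsilon$ and $l$. It is also polynomial in $1/\epsilon$ if all label probabilities exceed a known constant. The loss of one entry cannot be avoided in general.
\item When the correct label is the most likely one by a margin, the estimates can be rounded to a categorical factorization. If the strains are also separated and their frequencies are bounded below, we recover them and their number exactly (Theorem~\ref{thm:viral}).
\end{itemize}

Section~\ref{sec:model} gives the model and the lower bounds. Section~\ref{sec:cts} presents CTS and its analysis. Section~\ref{sec:enh} treats unknown $k$ and oracle accuracy. Section~\ref{sec:viral} applies the results to quasispecies, and Section~\ref{sec:end} concludes.

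\section{Problem formulation}\label{sec:model}

\subsection{Notations}
Write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The letter $C$ denotes absolute constants that may change between occurrences. We equip $\mathbb H=\R^{m\times l}$ with the inner product
\[
\langle f,h\rangle=\frac1m\sum_{s\in[m]}\sum_{q\in[l]}f(s,q)h(s,q).
\]
In any Euclidean space, $fh^\top$ is the operator $x\mapsto\langle h,x\rangle f$. A \emph{profile} is an element $v\in\mathbb H$ whose fibers $v(s,\cdot)$ are probability vectors. The set $\mathcal F$ of profiles is convex, and $\Proj_{\mathcal F}$ is the Euclidean projection onto it. Profiles satisfy $\|v\|\le1$ and $\|v-v'\|^2\le2$. For a signed measure on a finite set, $\|\nu\|_1=\sum_x|\nu(x)|$.

Polynomial time means polynomially many real arithmetic operations in $n,m,l,t$. Gaussian sampling and symmetric eigendecomposition are treated as polynomial-time primitives.

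\subsection{Tensor representation and sampling}
Let $k,l,m\ge2$. The unknown parameters are profiles $v_1,\dots,v_k$ and a probability vector $\pi$ on $[k]$. The profiles are the slices of the relaxed representative tensor of \cite{ZL}. The rows are generated independently. A row draws a group $a\sim\pi$ and columns $s_1,\dots,s_t$. It then draws labels $q_i\sim v_a(s_i,\cdot)$ independently. We observe $X=((s_1,q_1),\dots,(s_t,q_t))$. The columns are independent of $a$ and are drawn uniformly in one of two ways:
\begin{center}
(I) with replacement; \qquad (II) without replacement.
\end{center}
The aim is to estimate the profile $v_a$ of each row.

Encode the $i$th observation by the element $\xi_i\in\mathbb H$ that equals $m$ at $(s_i,q_i)$ and $0$ elsewhere. Then $\langle\xi_i,f\rangle=f(s_i,q_i)$, and hence
\begin{equation}\label{eq:xi}
\E[\xi_i\mid a]=v_a,\qquad \E[\xi_i\xi_i^\top\mid a]\preceq I,\qquad \|\xi_i\|^2=m.
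\end{equation}
Our algorithms learn a rule $X\mapsto\hat v(X)$ from training rows and apply it to an independent row. Training on one half of the matrix, completing the other half, and exchanging the halves gives the same guarantee for every row. Expectations include the training data unless we condition on it.

\subsection{Oracle error and lower bounds}
An oracle that knows $\pi,v_1,\dots,v_k$ and sees the first $j$ observations $X_{\le j}$ of a row has error
\[
\mmse_j=\E\big\|v_a-\E[v_a\mid X_{\le j}]\big\|^2 .
\]
No estimator has error below $\mmse_t$.

\begin{proposition}\label{prop:lower}
\textup{(i)} Let $d\ge1$ and $m\ge2\max\{t,d\}$. Under either scheme, there is a noiseless model with $2^d$ groups, whose profiles span at most $d+1$ dimensions, such that $\mmse_t\ge\frac1{16}\min\{1,d/t\}$.

\textup{(ii)} Let $t+1$ divide $m$. Under scheme \textup{(I)}, there are two models with $2^t$ groups such that, for any $n$, every estimator has error at least $\mmse_t+e^{-t}/2$ on one of them.
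\end{proposition}

\begin{proof}
(i) Take $d$ disjoint blocks of $h=\lfloor m/(2\max\{t,d\})\rfloor$ columns. A group gives each block a constant label in $\{1,2\}$ and gives label $1$ to all other columns. Let $\pi$ be uniform. A block is unobserved with probability at least $1-th/m\ge1/2$, and then contributes $h/(2m)$ to the oracle error. The claim follows from $h/m\ge1/(4\max\{t,d\})$.

(ii) Split the columns into $t+1$ equal blocks, again with constant labels in $\{1,2\}$. One model is uniform on the patterns with even sum, and the other on those with odd sum. The labels of any $t$ blocks are uniform in both, so the data have the same law. Averaged over the two models, an estimator loses at least $1/(2t+2)$ on each unobserved block. The oracle loses exactly this amount, except that it loses nothing when $t$ distinct blocks are seen. That event has probability $(t+1)!/(t+1)^t$. The gap is therefore at least $t!/(2(t+1)^t)\ge e^{-t}/2$.
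\end{proof}

Taking $d=\lfloor\log_2k\rfloor$ in (i) shows that the order $\min\{1,\log k/t\}$ is best possible for $k$ groups. Taking $d=k-1$ shows that rank $k$ alone permits nothing better than order $\min\{1,k/t\}$.

\section{CTS: Clipped Tensor Smoothing}\label{sec:cts}

We first reduce the dimension from $ml$ to a given bound $K\ge k$. We then describe the inner and outer steps and bound the error.

\subsection{Column reduction}

\begin{lemma}\label{lem:eig}
Let $\Sigma=\sum_{b=1}^rw_bh_bh_b^\top$ with $w_b\ge0$, and let $\hat\Sigma$ be symmetric. Let $\Pi$ project onto eigenvectors for the $r$ largest eigenvalues of $\hat\Sigma$, with $\Pi=I$ if the dimension is at most $r$. Then $w_b\|h_b-\Pi h_b\|^2\le2\|\hat\Sigma-\Sigma\|_\op$ for every $b$.
\end{lemma}

\begin{proof}
Let $\varepsilon=\|\hat\Sigma-\Sigma\|_\op$. Since $\Sigma$ has rank at most $r$, Weyl's inequality gives $\lambda_{r+1}(\hat\Sigma)\le\varepsilon$. A unit vector $f$ with $\Pi f=0$ thus satisfies $w_b\langle f,h_b\rangle^2\le\langle f,\Sigma f\rangle\le2\varepsilon$.
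\end{proof}

As in \cite{CLV}, two entries per row suffice to find the row space.

\begin{proposition}\label{prop:col}
Let $t\ge2$, $K\ge k$ and $\delta\in(0,1)$. Under scheme \textup{(II)} assume $m\ge CK/\delta$. From $CK^2\delta^{-2}m\log(ml)$ rows one can compute an orthogonal projection $\Pi$ of rank at most $K$ with $\E\sum_a\pi_a\|v_a-\Pi v_a\|^2\le\delta$.
\end{proposition}

\begin{proof}
Let $\hat\Sigma$ be the average of $S=\frac12(\xi_1\xi_2^\top+\xi_2\xi_1^\top)$ over $n_0$ rows. By \eqref{eq:xi}, $\|S\|_\op\le m$ and $\E S^2\preceq\frac m2\E(\xi_1\xi_1^\top+\xi_2\xi_2^\top)\preceq mI$. Under these two bounds the matrix Bernstein inequality \cite[Corollary 6.2.1]{Tropp} gives
\[
\E\|\hat\Sigma-\E S\|_\op\le\sqrt{\frac{2m\log(2ml)}{n_0}}+\frac{2m\log(2ml)}{3n_0}.
\]
Put $\Sigma=\sum_a\pi_av_av_a^\top$. Under (I), $\E S=\Sigma$. Under (II),
\[
\E[\langle f,Sf\rangle\mid a]=\langle v_a,f\rangle^2-\frac1{m-1}\operatorname{Var}_s\Big(\sum_qv_a(s,q)f(s,q)\Big),
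\]
where $s$ is uniform, so $\|\E S-\Sigma\|_\op\le1/(m-1)$. Apply Lemma~\ref{lem:eig} with $r=K$ and sum over $a$.
\end{proof}

\begin{remark}\label{rem:couple}
A row under (II) has the law of a row under (I) conditioned on having distinct columns. Thus $n'$ rows, together with their groups, can be coupled to agree under the two schemes except with probability $n't^2/m$. Outside the calls to Proposition~\ref{prop:col}, the rules in Theorems~\ref{thm:main} and~\ref{thm:oracle} use a number $n'$ of rows that does not depend on $m$. Our losses are at most $2$, so changing the scheme for these rows and the target row costs at most $2(n'+1)t^2/m$. This is absorbed by the stated lower bounds on $m$. From now on we argue under (I).
\end{remark}

\subsection{Inner step: Clipped tensor projections}
Consider a mixture of at most $r$ classes with weights $w_b$. A sample from class $b$ consists of $2D$ independent, identically distributed vectors $z_1,\dots,z_{2D}\in\R^d$ with mean $u_b$. Put
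\[
Z_j=z_1\otimes\cdots\otimes z_j,\qquad Z_j'=z_{D+1}\otimes\cdots\otimes z_{D+j}\qquad(j\le D).
\]
Given the class, these two tensors are independent and have mean $u_b^{\otimes j}$. Algorithm~\ref{alg:inner} builds matrices $\Gamma_j$ with at most $r$ orthonormal rows. They are stored through their factors $G_j$. The recursion $\Gamma_jZ_j=G_j(\Gamma_{j-1}Z_{j-1}\otimes z_j)$, with $Z_0=1$, evaluates them in time polynomial in $r,d,D$.

\begin{algorithm}[H]
\caption{(Inner step) Clipped tensor projections}\label{alg:inner}
\begin{algorithmic}[1]
\REQUIRE Samples as above, and parameters $r$, $D$, $B\ge1$ and $\eta\in(0,1)$.
\STATE Set $\Gamma_0=1$, $T=(2DB^2/\eta)^3$ and $n_1=\lceil64D^5B^4T^4/\eta^7\rceil$.
\FOR{$j=1,\dots,D$}
\STATE For $n_1$ fresh samples, compute $\psi=(\Gamma_{j-1}\otimes I)Z_j$ and $\psi'=(\Gamma_{j-1}\otimes I)Z_j'$.
\STATE Clip them separately: $\bar\psi=\psi\mathbf 1_{\{\|\psi\|\le T\}}$ and $\bar\psi'=\psi'\mathbf 1_{\{\|\psi'\|\le T\}}$.
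\STATE Let $\hat\Sigma_j$ be the average of $\frac12(\bar\psi\bar\psi'^\top+\bar\psi'\bar\psi^\top)$.
\STATE Let the rows of $G_j$ be orthonormal eigenvectors for the $r$ largest eigenvalues of $\hat\Sigma_j$, or for all eigenvalues if there are fewer. Set $\Gamma_j=G_j(\Gamma_{j-1}\otimes I)$.
\ENDFOR
\ENSURE $\Gamma_1,\dots,\Gamma_D$.
\end{algorithmic}
\end{algorithm}

\begin{definition}
Class $b$ is \emph{$B$-tame to depth $J$} if, for every $j\le J$ and every matrix $A$ with at most $rd$ orthonormal rows,
\[
\|u_b\|^j\le B\qquad\text{and}\qquad\E\big[\|AZ_j\|^{4/3}\mid b\big]\le B.
\]
\end{definition}

\begin{proposition}\label{prop:track}
With probability at least $1-\eta$, the following holds for all $b$ and all $J\le D$. If $w_b\ge\eta$ and class $b$ is $B$-tame to depth $J$, then
\[
\big\|u_b^{\otimes J}-\Gamma_J^\top\Gamma_Ju_b^{\otimes J}\big\|\le\eta .
\]
No condition is imposed on the other classes.
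\end{proposition}

\begin{proof}
Condition on the steps before $j$, and put $h_b=\E[\bar\psi\mid b]$. The two clipped vectors are independent given $b$, so $\E\hat\Sigma_j=\sum_bw_bh_bh_b^\top$. Each summand of $\hat\Sigma_j$ has Frobenius norm at most $T^2$. By Chebyshev's inequality,
\[
\|\hat\Sigma_j-\E\hat\Sigma_j\|_\op\le\eta^3/(8D^2B^2)
\]
except with probability $\eta/D$. Assume this holds at every step. Lemma~\ref{lem:eig} then gives $\|(I-G_j^\top G_j)h_b\|\le\eta/(2DB)$ whenever $w_b\ge\eta$.

Fix $b$ and $J$ as in the statement, and let $j\le J$. Write $u=u_b$ and $A=\Gamma_{j-1}\otimes I$. Tameness bounds the clipping bias:
\[
\|Au^{\otimes j}-h_b\|\le\E\big[\|\psi\|\mathbf 1_{\{\|\psi\|>T\}}\mid b\big]\le BT^{-1/3}=\eta/(2DB).
\]
Let $\varepsilon_j=\|(I-\Gamma_j^\top\Gamma_j)u^{\otimes j}\|$, so that $\varepsilon_0=0$. The identity
\[
I-\Gamma_j^\top\Gamma_j=(I-A^\top A)+A^\top(I-G_j^\top G_j)A
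\]
yields $\varepsilon_j\le\|u\|\varepsilon_{j-1}+\eta/(DB)$. Therefore $\varepsilon_J\le\frac\eta{DB}\sum_{i<J}\|u\|^i\le\eta$.
\end{proof}

\subsection{Outer step: Smoothing with a learned similarity}
For a sufficiently large absolute constant $C_0$, set
\[
D=16+4\lceil\log_2K\rceil,\qquad g=\lfloor t/(2D)\rfloor,\qquad B=2^DK^{75}t^{18},\qquad\eta=(Kt)^{-C_0}.
\]
Suppose that $g\ge1$, and split $[2Dg]$ into consecutive blocks $I_1,\dots,I_{2D}$ of size $g$. Identify the range of $\Pi$ isometrically with $\R^d$, where $d\le K$. From two rows $X,X'$ form
\begin{equation}\label{eq:z}
z_j=\frac1{2\sqrt g}\sum_{i\in I_j}\Pi(\xi_i-\xi_i')+\zeta_j,\qquad j\in[2D],
\end{equation}
where the $\zeta_j\sim\mathcal N(0,I/2)$ are fresh independent vectors. Given the groups $(a,a')$ of the two rows, the $z_j$ are independent and identically distributed. By \eqref{eq:xi}, their mean $u$ and covariance satisfy
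\begin{equation}\label{eq:u}
u=\tfrac{\sqrt g}2\,\Pi(v_a-v_{a'}),\qquad\rho:=\|u\|\le\sqrt t,\qquad\operatorname{Cov}(z_j\mid a,a')\preceq I .
\end{equation}
This is a mixture of at most $K^2$ classes. After running Algorithm~\ref{alg:inner} on it, we define the randomized similarity
\[
\kappa(X,X')=\Big(1+\sum_{j=1}^D\|\Gamma_jZ_j\|^2\Big)^{-1}\in(0,1].
\]
For two rows of one group, the sum contains only projected noise. For distant groups, one of its terms is large. The added Gaussian vectors prevent a single factor of $Z_j$ from being too close to zero.

\begin{algorithm}[H]
\caption{(Outer step) CTS}\label{alg:outer}
\begin{algorithmic}[1]
\REQUIRE Training rows, a bound $K\ge k$, and a target row $X$.
\STATE If $g=0$, return any profile.
\STATE Compute $\Pi$ by Proposition~\ref{prop:col} with $\delta=\eta^2$.
\STATE Run Algorithm~\ref{alg:inner} with $r=K^2$ on samples \eqref{eq:z} from disjoint pairs of fresh rows.
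\STATE For $n_2=\lceil\eta^{-4}\rceil$ fresh rows $X^1,\dots,X^{n_2}$, compute $\kappa_i=\kappa(X,X^i)$.
\STATE Set $\bar v=\sum_i\kappa_i\Pi\xi_t^i\big/\sum_i\kappa_i$, where $\xi_t^i$ is the last observation of $X^i$.
\ENSURE $\hat v=\Proj_{\mathcal F}(\bar v)$.
\end{algorithmic}
\end{algorithm}

\subsection{Error analysis}

\begin{theorem}\label{thm:main}
There are absolute constants $C,C_1$ with the following property. Let $K\ge k$ and $n\ge(Kt)^Cm\log(ml)$. Under scheme \textup{(II)} assume also $m\ge(Kt)^C$. For arbitrary profiles and frequencies, CTS runs in polynomial time and satisfies
\begin{equation}\label{eq:main}
\E\Big(\|\hat v-v_a\|^2-\frac{C_1\log K}{t}\Big)_+\le\frac{C_1}{K^2t}.
\end{equation}
In particular, $\E\|\hat v-v_a\|^2\le2C_1\log K/t$.
\end{theorem}

\begin{proof}
All the parameters are at most $(Kt)^{O(1)}$, which gives the row count and the running time. If $g=0$, then $t=O(\log K)$ and \eqref{eq:main} is trivial. Assume $g\ge1$, so that $g\ge t/(4D)$. Condition on $\Pi$ and on matrices $\Gamma_j$ for which the conclusion of Proposition~\ref{prop:track} holds. Its failure contributes at most $2\eta$ to \eqref{eq:main}. Let $X,X'$ be independent rows with groups $a,a'$, and write $\kappa=\kappa(X,X')$.

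\emph{Step 1: Distant groups have small similarity.}
Fix $(a,a')$ with $\pi_a\pi_{a'}\ge\eta$ and $\rho\ge625$. In this step, expectations are conditional on this pair until stated otherwise. Set
\[
J=16+\lceil36\log K/\log\rho\rceil .
\]
Then $J\le D$, because $\rho\ge2^9$. Moreover,
\begin{equation}\label{eq:J}
\rho^{16}K^{36}\le\rho^J\le\rho^{17}K^{36}\le t^9K^{36}.
\end{equation}
By \eqref{eq:u}, $\E z_1z_1^\top\preceq2\rho^2I$. Hence $\E Z_jZ_j^\top\preceq2^D\rho^{2J}I$ for $j\le J$. It follows that $\E\|AZ_j\|^2\le B$ whenever $A$ has at most $K^3$ orthonormal rows. The class is therefore $B$-tame to depth $J$.

Put $f=(I-\Gamma_J^\top\Gamma_J)(u/\rho)^{\otimes J}$ and $Y_i=\langle u/\rho,z_i\rangle$. Proposition~\ref{prop:track} gives $\|f\|\le\eta\rho^{-J}$, and so $\E\langle f,Z_J\rangle^2\le2^D\eta^2$. Also
\[
|Y_1\cdots Y_J|\le\|\Gamma_JZ_J\|+|\langle f,Z_J\rangle| .
\]
When $|\langle f,Z_J\rangle|\le1$, the inequality $\sqrt{1+y}\le2(1+y^2)$ for $y\ge0$ gives $\kappa\le2|Y_1\cdots Y_J|^{-1/2}$. Thus
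\begin{equation}\label{eq:kap}
\E\kappa\le2\big(\E|Y_1|^{-1/2}\big)^J+2^D\eta^2 .
\end{equation}
The variable $Y_1$ has mean $\rho$ and variance at most $1$, so $\Pr(|Y_1|<\rho/2)\le4/\rho^2$. Its Gaussian component bounds its density by $0.6$. Splitting the range of $|Y_1|$ at $1/\rho$ and $\rho/2$ gives
\[
\E|Y_1|^{-1/2}\le\frac{2.4}{\sqrt\rho}+\frac{4\sqrt\rho}{\rho^2}+\sqrt{\frac2\rho}\le\frac5{\sqrt\rho}\le\rho^{-1/4}.
\]
By \eqref{eq:J} and \eqref{eq:kap}, $\rho^4\E\kappa\le2K^{-9}+2^Dt^2\eta^2$.

Now average over $(a,a')$. The pairs with $\pi_a\pi_{a'}<\eta$ have total probability at most $K^2\eta$. For large $C_0$ we obtain
\begin{equation}\label{eq:far}
\E\big[\kappa\rho^4\mathbf 1_{\{\rho\ge625\}}\big]\le2K^{-9}+2^Dt^2\eta^2+K^2t^2\eta\le3K^{-9}.
\end{equation}

\emph{Step 2: The total similarity is not too small.}
Let $\bar\kappa=\E[\kappa\mid X]=\E[\kappa\mid X,a]$. If $a'=a$, then $u=0$ and $Z_j$ has second moment at most $I$. The conditional mean of $1/\kappa$ given such a pair is thus at most $1+DK^2$. By Jensen's inequality,
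\[
\bar\kappa\ge\pi_a\E[\kappa\mid X,a,\,a'=a]\ge\frac{\pi_a}{\E[1/\kappa\mid X,a,\,a'=a]} .
\]
When we average $1/\bar\kappa$ over $a\sim\pi$, the frequencies cancel. Hence
\begin{equation}\label{eq:near}
\E[1/\bar\kappa]\le K(1+DK^2)\le2DK^3 .
\end{equation}

\emph{Step 3: The ideal average.}
Let $\tilde v=\E[\kappa\,\Pi v_{a'}\mid X]/\bar\kappa$. Apply Jensen's inequality twice, for the conditional law reweighted by $\kappa/\bar\kappa$. This gives
\[
\|\tilde v-\Pi v_a\|^2\le\frac4g\,\frac{\E[\kappa\rho^2\mid X,a]}{\bar\kappa}\le\frac{16D}t\,(625^2+W),
\qquad
W=\bigg(\frac{\E[\kappa\rho^4\mathbf 1_{\{\rho\ge625\}}\mid X,a]}{\bar\kappa}\bigg)^{1/2}.
\]
By Cauchy--Schwarz, \eqref{eq:far} and \eqref{eq:near}, $\E W\le\sqrt{6D}\,K^{-3}$.

\emph{Step 4: The empirical average.}
The similarity uses only the first $Dg\le t/2$ observations of each row. Given $X$, the vectors $\kappa_i(\Pi\xi_t^i-\tilde v)$ are therefore independent and centered. Their mean squared norm is at most $2K+2$. By Chebyshev's inequality, the average of the $\kappa_i$ is below $\bar\kappa/2$ with conditional probability at most $4/(n_2\bar\kappa)$. Using \eqref{eq:near},
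\[
\E\min\{2,\|\bar v-\tilde v\|\}\le2\Pr(\bar\kappa<\eta)+\frac8{n_2\eta}+\frac2\eta\sqrt{\frac{2K+2}{n_2}}\le CDK^3\eta .
\]
Put $\Lambda=\min\{2,\|\bar v-\tilde v\|\}+\|v_a-\Pi v_a\|\le3$. Projection onto $\mathcal F$ does not increase the distance to $v_a$, and $\|\hat v-v_a\|\le2$. Hence $\|\hat v-v_a\|\le\|\tilde v-\Pi v_a\|+\Lambda$. Since $\|\tilde v-\Pi v_a\|\le2$,
\[
\|\hat v-v_a\|^2\le\frac{16\cdot625^2D}t+\frac{16D}tW+7\Lambda .
\]
The first term is $O(\log K/t)$. Averaging also over $\Pi$, we have $\E\|v_a-\Pi v_a\|\le\eta$. The other two terms therefore contribute $O(1/(K^2t))$ in expectation when $C_0$ is large.
\end{proof}

\section{Enhanced CTS: Unknown latent dimension and oracle accuracy}\label{sec:enh}

\subsection{Selecting the latent dimension}

\begin{proposition}\label{prop:adapt}
There is a polynomial-time algorithm, not given $k$, with $\E\|\hat v-v_a\|^2\le C\log k/t$ whenever $n\ge(kt)^Cm\log(ml)$ and, under scheme \textup{(II)}, $m\ge(kt)^C$.
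\end{proposition}

\begin{proof}
We may assume $t\ge2$ and $k\le2^t$, since otherwise the bound is trivial. Train CTS on the first $t-1$ observations of each row, for every $K\in\{2,4,\dots,2^t\}$ for which the training rows suffice. Add a constant rule to these candidates. The list includes a value $K\in[k,2k)$.

Score a rule on a fresh row by the squared Euclidean distance between $\hat v(s_t,\cdot)$ and the one-hot vector of $q_t$. The score lies in $[0,2]$. Its mean is the error of the rule plus $1-\E\|v_a\|^2$, which is the same for all rules. With $t^3$ validation rows, the expected largest deviation among at most $t+1$ empirical scores is at most $\sqrt{(t+1)/t^3}$. The rule with the least score is thus within $O(1/t)$ of the best candidate in expectation. Under (II), apply Remark~\ref{rem:couple} to the validation and target rows.
\end{proof}

We shall also need a short list of representatives. By \eqref{eq:main} and Markov's inequality, CTS with parameter $K$ satisfies
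\begin{equation}\label{eq:tail}
\Pr(\|\hat v-v_a\|>\sigma_K)\le K^{-2},\qquad\text{where }\sigma_K^2=C_1(1+\log K)/t .
\end{equation}

\begin{proposition}\label{prop:centers}
Let $K\ge k$ and $\omega\in(0,1)$. Put $K'=\lceil K/\omega^2\rceil$ and $\sigma=\sigma_{K'}$. Complete $K'$ fresh rows by CTS with parameter $K'$, and keep a maximal set of estimates at pairwise distances greater than $2\sigma$. Call them centers. With probability at least $1-2\omega$, each center is within $\sigma$ of the profile of a different group, and each profile with $\pi_a\ge\omega$ is within $3\sigma$ of a center.
\end{proposition}

\begin{proof}
By \eqref{eq:tail}, all $K'$ estimates are within $\sigma$ of their profiles except with probability $1/K'\le\omega$. All groups with $\pi_a\ge\omega$ occur except with probability $Ke^{-K/\omega}\le\omega$. On these events, two estimates from one group cannot both be kept. Maximality gives the last assertion.
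\end{proof}

\subsection{Matching the oracle}
To obtain the oracle error itself, we approximate the likelihood of each frequent group in an explicit low-dimensional space. The rare groups must then have little effect on a projection onto that space. The next lemma ensures this. It is a regularized form of Lewis's change of density \cite{Lewis}, computed by the iteration of Cohen and Peng \cite{CP}.

\begin{lemma}\label{lem:lewis}
Let $Q$ be a distribution on a finite set, and let $F$ map that set to $\R^p$, with $\E_Q\|F\|^2\le\gamma^2$ and $\gamma\ge1$. Write $\nu_\theta=\langle\theta,F\rangle Q$. Let $\lambda,\omega\in(0,1)$. Using a number of samples from $Q$, evaluations of $F$ and operations that is polynomial in $p,\gamma,1/\lambda,1/\omega$, one can construct an efficiently computable map $\Psi$ with the following properties, with probability at least $1-\omega$. We have $\|\Psi\|\le2/\sqrt\lambda$ everywhere, and the linear operator $\mathcal P\nu=\langle\sum_x\Psi(x)\nu(x),F\rangle Q$ satisfies
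\[
\|\mathcal P\nu\|_1\le4p\|\nu\|_1,\qquad\|\mathcal P\nu_\theta-\nu_\theta\|_1\le4p\sqrt\lambda\,\|\theta\|
\]
for all $\nu$ and $\theta$.
\end{lemma}

\begin{proof}
For $M\succ0$ put $|F|_M=(F^\top M^{-1}F)^{1/2}$ and $\Phi(M)=\lambda I+\E_Q[FF^\top/|F|_M]$, with $0/0=0$. If $M\preceq cM'$ with $c\ge1$, then $\Phi(M)\preceq\sqrt c\,\Phi(M')$. Thus $\Phi$ contracts by the factor $1/2$ in the metric
\[
\operatorname{dist}(M,M')=\min\{\log c:\ c^{-1}M'\preceq M\preceq cM'\}.
\]
Start from $M_0=I$. Obtain $M_{i+1}$ from $\Phi(M_i)$ by replacing the expectation with a fresh sample mean, accurate to $\lambda/10$ in operator norm. The integrand has Frobenius norm at most $\|M_i\|_\op^{1/2}\|F\|$. Induction therefore gives $\lambda I\preceq M_i\preceq4\gamma^2I$, and polynomially many samples suffice by Chebyshev's inequality. Moreover,
\[
\operatorname{dist}(M_i,M_{i+1})\le\tfrac12\operatorname{dist}(M_{i-1},M_i)+2\log(10/9).
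\]
Since $4\log(10/9)<\log2$, within $O(\log(2\gamma/\lambda))$ steps we reach consecutive iterates $M,M'$ with $M/2\preceq M'\preceq2M$. Set $\Psi=M'^{-1}F/|F|_M$.

Because $\Phi(M)-\lambda I\preceq M'$, we have $\E_Q|F|_M=\operatorname{tr}\big(M^{-1}(\Phi(M)-\lambda I)\big)\le2p$. Cauchy--Schwarz then gives
\begin{equation}\label{eq:l1}
\|\nu_\theta\|_1\le2p\,(\theta^\top M\theta)^{1/2}.
\end{equation}
Next, $M'^{-1}MM'^{-1}\preceq2M'^{-1}\preceq4M^{-1}$, so $\Psi^\top M\Psi\le4$. This proves the bound on $\Psi$ and, with \eqref{eq:l1}, the bound on $\|\mathcal P\nu\|_1$. Finally, $\mathcal P\nu_\theta-\nu_\theta=\nu_{M'^{-1}y}$, where $y=(\Phi(M)-\lambda I-M')\theta$ has norm at most $1.1\lambda\|\theta\|$. Hence $y^\top M'^{-1}MM'^{-1}y\le2\|y\|^2/\lambda\le4\lambda\|\theta\|^2$. Apply \eqref{eq:l1} once more.
\end{proof}

\begin{theorem}\label{thm:oracle}
Let $t\ge2$, $K\ge k$ and $\epsilon\in(0,1)$ be given. Consider either of the following cases.
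\begin{itemize}
\item[(i)] All $v_a(s,q)$ are at least a known $\tau>0$, and $N=(Kt/\epsilon)^{C/\tau^2}$.
\item[(ii)] The profiles are arbitrary, and $N=(Kt/\epsilon)^C\,l^{\,C\min\{t,\ \epsilon^{-1}\log K\}}$.
\end{itemize}
Assume $n\ge Nm\log(ml)$ and, under scheme \textup{(II)}, $m\ge N$. Then one can learn in polynomial time a rule that uses only the first $t-1$ observations of the target row and satisfies
\[
\E\|\hat v-v_a\|^2\le\mmse_{t-1}+\epsilon .
\]
\end{theorem}

\begin{proof}
The oracle errors of the two schemes differ by at most $2t^2/m$, so Remark~\ref{rem:couple} still applies. Let $v^*=\E[v_a\mid X_{\le t-1}]$. By orthogonality of conditional expectation, it suffices to prove $\E\|\hat v-v^*\|^2\le\epsilon$. Put $\omega=\epsilon/(C_2K^4)$ for a large constant $C_2$, and call group $a$ \emph{frequent} if $\pi_a\ge\omega$. For a profile $c$, let $P_c(s,q)=c(s,q)/m$ be the law of one observation, and let $P_c^j$ be its $j$-fold product.

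\emph{Step 1: Reference profiles.}
We find a set $\mathcal C$ of at most $K$ profiles with entries at least $\tau$, and a number $L\ge1$, with the following property. Each frequent $a$ has some $c\in\mathcal C$ for which the likelihood ratio $\phi_a=v_a/c$ satisfies
\begin{equation}\label{eq:renyi}
\|\phi_a\|_{L^3(P_c)}^{\,t}\le L .
\end{equation}

In case (i), take the centers of Proposition~\ref{prop:centers} and project them onto the convex set of profiles with entries at least $\tau$. Each frequent $a$ still has a center with $\|v_a-c\|\le3\sigma$. Under $P_c$, the function $h=\phi_a-1$ has mean zero, satisfies $h\le1/\tau$, and has second moment at most $9\sigma^2/\tau$. Therefore
\[
\E_{P_c}\phi_a^3\le1+(3+1/\tau)\,\E_{P_c}h^2\le\exp(36\sigma^2/\tau^2).
\]
We may take $L=\exp(12t\sigma^2/\tau^2)=(K/\epsilon)^{O(1/\tau^2)}$.

In case (ii), if $t-1\ge2C_1\epsilon^{-1}\log K$, the theorem follows from Theorem~\ref{thm:main} applied to $t-1$ observations. Otherwise take the single profile $c\equiv1/l$, with $\tau=1/l$ and $L=l^t$. In both cases, all sample sizes below are polynomial in $K,t,1/\omega,1/\tau,L$, apart from the factor $m\log(ml)$ in Proposition~\ref{prop:col}. This gives the stated values of $N$.

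\emph{Step 2: A small space containing the likelihoods.}Let $\delta_0=\omega\sqrt\tau/(4tL^2)$, and apply Proposition~\ref{prop:col} with $\delta=\omega^2\delta_0^2$. By Markov's inequality, except with probability $\omega$, every frequent group has $\|v_a-\Pi v_a\|\le\delta_0$.

For each $c\in\mathcal C$, let $z(s,q)\in\R^d$ list an orthonormal basis of the subspace $\{f/c:\Pi f=f\}$ of $L^2(P_c)$. Thus $d\le K$. Run Algorithm~\ref{alg:inner} on the vectors $z_i=z(s_i,q_i)$ of fresh rows, with
\[
D=\lfloor t/2\rfloor,\qquad r=K,\qquad B=K^2L,\qquad\eta=\omega/(4KL).
\]
All runs succeed except with probability $\omega$.

Fix a frequent $a$ and a reference profile $c$ satisfying \eqref{eq:renyi}. Put $u=\E[z_1\mid a]$. Then $\langle u,z\rangle$ is the orthogonal projection of $\phi_a$ onto the subspace above. It follows that
\[
\|u\|\le\|\phi_a\|_{L^3(P_c)},\qquad\|\phi_a-\langle u,z\rangle\|_{L^2(P_c)}\le\|(v_a-\Pi v_a)/c\|_{L^2(P_c)}\le\delta_0/\sqrt\tau .
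\]
The coordinates of $Z_j$ are orthonormal in $L^2(P_c^j)$. If $A$ has at most $K^2$ orthonormal rows, H\"older's inequality gives
\[
\E\big[\|AZ_j\|^{4/3}\mid a\big]\le\|\phi_a\|_{L^3(P_c)}^{\,j}\big(\E_{P_c^j}\|AZ_j\|^2\big)^{2/3}\le K^2L .
\]
So group $a$ is $B$-tame to depth $D$ in the run for $c$. By telescoping and Proposition~\ref{prop:track}, for $0\le j\le D$,
\begin{equation}\label{eq:half}
\big\|\phi_a^{\otimes j}-\langle\Gamma_ju^{\otimes j},\Gamma_jZ_j\rangle\big\|_{L^2(P_c^j)}\le\frac{tL\delta_0}{\sqrt\tau}+\eta\le\frac\omega{2L}.
\end{equation}
Each of the two functions in this difference has norm at most $L$.

Split the first $t-1$ observations into two parts, each of length at most $D$. Let $f_c$ be the tensor product of their two vectors $\Gamma_jZ_j$. It has at most $K^2$ coordinates, and they are orthonormal in $L^2(P_c^{t-1})$. Define
\[
Q=\frac1{|\mathcal C|}\sum_{c\in\mathcal C}P_c^{t-1},\qquad F=\big(f_c\,P_c^{t-1}/Q\big)_{c\in\mathcal C}\in\R^p .
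\]
We can sample from $Q$ and evaluate $F$ efficiently. We have $p\le K^3$, and $\E_Q\|F\|^2\le K^4$ because $P_c^{t-1}/Q\le K$. Multiply the approximations \eqref{eq:half} for the two parts, and bound the $L^1$ norm by the $L^2$ norm. For every frequent $a$ this yields $\theta_a\in\R^p$ with
\begin{equation}\label{eq:span}
\|\theta_a\|\le L,\qquad\big\|P_{v_a}^{t-1}-\langle\theta_a,F\rangle Q\big\|_1\le\omega .
\end{equation}

\emph{Step 3: Projecting the observed law.}
Apply Lemma~\ref{lem:lewis} with $\lambda=(\omega/(2L))^2$. By \eqref{eq:span}, $\|\mathcal PP_{v_a}^{t-1}-P_{v_a}^{t-1}\|_1\le9p\omega$ for frequent groups. The same distance is at most $5p$ for the other groups, whose total frequency is at most $K\omega$. Hence
\begin{equation}\label{eq:proj}
\sum_a\pi_a\big\|\mathcal PP_{v_a}^{t-1}-P_{v_a}^{t-1}\big\|_1\le10K^4\omega .
\end{equation}
This bound does not involve $L$, which is why no minimum frequency is needed.

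Consider the vector measure $\nu=(\nu^0,\nu^1)=\sum_a\pi_a\,(1,\Pi v_a)\,P_{v_a}^{t-1}$. Here $\nu^0$ is the law of $X_{\le t-1}$, and $\nu^1/\nu^0=\Pi v^*$. Applying $\mathcal P$ in each coordinate gives $\Theta FQ$, where
\[
\Theta=\E\big[(1,\Pi\xi_t)\,\Psi(X_{\le t-1})^\top\big].
\]
Estimate $\Theta$ by a sample mean $\hat\Theta$ over fresh rows. The mean squared Frobenius norm of a summand is at most $4(K+1)/\lambda$. Polynomially many rows therefore ensure $\E\|\hat\Theta-\Theta\|_F\le\omega/K^2$. Set $\hat\nu=\hat\Theta FQ$ and $e(x)=\|\hat\nu(x)-\nu(x)\|$. By \eqref{eq:proj}, the bound $\|(1,\Pi v_a)\|\le2$ and $\E_Q\|F\|\le K^2$,
\[
\E\sum_xe(x)\le21K^4\omega .
\]

\emph{Step 4: Forming the ratio.}
Return $\hat v=\Proj_{\mathcal F}(\hat\nu^1/\hat\nu^0)$ where $\hat\nu^0>0$, and any profile elsewhere. If $e\le\nu^0/2$, then
\[
\Big\|\frac{\hat\nu^1}{\hat\nu^0}-\Pi v^*\Big\|=\frac{\|(\hat\nu^1-\nu^1)-(\hat\nu^0-\nu^0)\Pi v^*\|}{\hat\nu^0}\le\frac{4e}{\nu^0}.
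\]
If $e>\nu^0/2$, then $\|\hat v-v^*\|\le2\le4e/\nu^0$. In either case, $\|\hat v-v^*\|\le4e/\nu^0+\|v^*-\Pi v^*\|$. The last term has mean at most $\sqrt\delta\le\omega$ by Jensen's inequality. The excluded training events have total probability at most $5\omega$. Since $\|\hat v-v^*\|\le2$, integration against $\nu^0$ gives $\E\|\hat v-v^*\|^2\le CK^4\omega$. This is at most $\epsilon$ for large $C_2$.
\end{proof}

\begin{remark}
By Proposition~\ref{prop:lower}(ii), $\mmse_{t-1}$ cannot be replaced by $\mmse_t$ in case (ii), even with unlimited rows and time. When $t=O(\log K)$ and $l$ is fixed, the factor $N$ in case (ii) is polynomial in both $K$ and $1/\epsilon$.
\end{remark}

\section{Application to viral quasispecies analysis}\label{sec:viral}

Let the rows of $V\in[l]^{k\times m}$ be the strains, and let $R^*=UV$ list the strain of each read. The profile $v_a$ describes strain $a$ after sequencing errors. We assume a margin $\mu\in(0,1]$:
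\begin{equation}\label{eq:margin}
v_a(s,V_{as})\ge v_a(s,q)+\mu\qquad\text{for all $a$, $s$ and $q\ne V_{as}$.}
\end{equation}
The error rates are otherwise unknown and may vary with the strain and the site. To \emph{round} a profile is to choose its largest coordinate at each site.

\begin{theorem}\label{thm:viral}
Assume the model of Section~\ref{sec:model} and \eqref{eq:margin}. The following can be done in polynomial time.
\begin{itemize}
\item[(i)] Under the assumptions of Theorem~\ref{thm:main}, one can compute $\hat U\in\{0,1\}^{n\times K}$ with one-hot rows and $\hat V\in[l]^{K\times m}$ such that the expected fraction of entries where $\hat U\hat V$ differs from $R^*$ is at most $C\log K/(\mu^2t)$.
\item[(ii)] Suppose that the flips are symmetric, with $v_a(s,q)=\mu_s\mathbf 1_{\{q=V_{as}\}}+(1-\mu_s)/l$ and unknown $\mu_s\ge\mu$. Under the assumptions of Theorem~\ref{thm:oracle}, one can complete $R^*$ with an expected error fraction at most $\sqrt{2\epsilon}/\mu$ above that of the best rule that knows the model and sees $t-1$ entries per row.
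\item[(iii)] Suppose that all $\pi_a\ge\alpha>0$ and that any two strains differ in at least $\Delta m>0$ sites. Let $\delta\in(0,1)$ and $N=(2t/(\alpha\mu\delta))^C$. Assume
\[
t\ge\frac C{\mu^2\Delta}\log\frac2{\alpha\mu\delta},\qquad n\ge Nm\log(ml),
\]
and, under scheme \textup{(II)}, $m\ge N$. Given $\alpha,\mu,\delta$, one can recover $k$ and all the strains exactly with probability at least $1-\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\hat v_i$ be the CTS estimate for row $i$, whose group is $a_i$. There is a polynomial-time $\beta$-approximation for $K$-means with an absolute constant $\beta$ \cite{JV}. Apply it to the $\hat v_i$, and let $c_i$ be the center assigned to row $i$. The true profiles are feasible centers, so
\[
\sum_i\|c_i-v_{a_i}\|^2\le(2\beta+2)\sum_i\|\hat v_i-v_{a_i}\|^2 .
\]
Round the centers. By \eqref{eq:margin}, a fiber that is rounded incorrectly has squared error at least $\mu^2/2$. Now use Theorem~\ref{thm:main}.

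(ii) The posterior mean $v^*(s,q)$ equals $\mu_s\Pr(V_{as}=q\mid X_{\le t-1})+(1-\mu_s)/l$. Rounding $v^*$ is therefore the optimal rule. Rounding $\hat v$ instead increases the conditional error probability at site $s$ by at most $\sqrt2\,\|\hat v(s,\cdot)-v^*(s,\cdot)\|_2/\mu$. Theorem~\ref{thm:oracle} and orthogonality give $\E\|\hat v-v^*\|^2\le\epsilon$. Average over sites and apply Cauchy--Schwarz.

(iii) Apply Proposition~\ref{prop:centers} to the first $t-1$ observations of each row, with $K=\lceil2/\alpha\rceil$ and $\omega=\alpha\mu\delta/32$. At a site where two strains differ, \eqref{eq:margin} forces their fibers to have squared distance at least $2\mu^2$. Thus $\|v_a-v_b\|^2\ge2\mu^2\Delta>16\sigma^2$ for $a\ne b$. Except with probability $2\omega$, there is then exactly one center per strain, and it is within $\sigma$ of that strain's profile. This determines $k$.

Assign each fresh row to the center nearest to its CTS estimate. The assignment is correct whenever $\|\hat v-v_a\|\le\sigma$. By \eqref{eq:tail} and Markov's inequality, outside a training event of probability $\delta/4$, a fresh row is misassigned with probability at most $\alpha\mu/8$. Under (I), conditioning on $s_t=s$ does not change this probability. Under (II), Remark~\ref{rem:couple} adds at most $\delta/4$ to the training failure probability. Also, given $s_t=s$, the group and first $t-1$ observations are within total variation $t^2/m\le\alpha\mu/8$ of their law under (I). In both schemes the conditional misassignment probability is thus at most $\alpha\mu/4$.

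Let each fresh row vote for the label $q_t$ at site $s_t$ of its center. Fix $a$, $s$ and $q\ne V_{as}$, and consider one row's vote for $V_{as}$ minus its vote for $q$ at site $s$ of center $a$. This variable lies in $[-1,1]$ and has second moment at most $1/m$. Its mean is at least
\[
\frac1m\Big(\mu\Big(\alpha-\frac{\alpha\mu}4\Big)-\frac{\alpha\mu}4\Big)\ge\frac{\alpha\mu}{2m}.
\]
By Bernstein's inequality and a union bound, $Cm(\alpha\mu)^{-2}\log(ml/(\alpha\delta))$ fresh rows make every plurality vote correct, except with probability $\delta/4$.
\end{proof}

\begin{remark}
Uniformly random sites are the usual sampling assumption in completion theory. They are an idealization of sequencing, and our theorems do not cover the contiguous or paired-end reads in the experiments of \cite{ZL}. The constants and exponents in our proofs are large, and we make no claim about practical performance.
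\end{remark}

\section{Conclusion}\label{sec:end}

For sufficiently tall matrices sampled as in Section~\ref{sec:model}, the statistical advantage of a categorical factorization over a low-rank one is available in polynomial time. The number of entries needed per row falls from order $k$ to order $\log k$, whatever the geometry and frequencies of the groups. With enough rows, ignorance of the model costs at most one entry per row and an arbitrarily small additive error.

Three questions remain open. One is the smallest ratio $n/m$ at which the logarithmic rate is efficiently attainable. Another is whether Theorem~\ref{thm:oracle} can be made fully polynomial for all $t$ without a lower bound on the label probabilities. The third is whether clipped projections give comparable guarantees for contiguous reads.

\end{document}
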